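\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\w{\mathbf{w}}
\def\ba{\mathbf{a}}
\def\bchi{\boldsymbol{\chi}}
\def\E{\mathbb{E}}
\def\PO{\mathbb{P}_{\Omega}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\Err}{Err}

\begin{document}
\title{The Price of Adaptive Stragglers in Sparse Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sparse decentralized federated learning (SDFL), $m$ nodes train a common model with at most $s$ non-zero entries, and each node may proceed without its $q$ slowest neighbours. We study the cost of this rule when the stragglers are chosen by an adversary who sees the whole past. For least squares with identity design, worst-case data and $q\le m/5$, reaching a combined optimization and consensus error $\varepsilon\le1/400$ takes at least $q^2/m^{1+o(1)}$ rounds whenever $\varepsilon s\le m^{o(1)}$. This holds for randomized algorithms with unlimited messages and computation, even if the local data are almost identical. A voting algorithm needs $O((1+q^2/m)\log^2m)$ rounds for any $\varepsilon$ above a floor set by data heterogeneity, so the bound is tight up to a factor $m^{o(1)}$ in that range. Without the sparsity constraint, $O(\log(1/\varepsilon))$ rounds suffice. The same proof shows that randomized $K$-set agreement needs $q^2/m^{1+o(1)}$ rounds for every $K\le m^{o(1)}$, and that wait-free solutions from single-writer registers need $m^{2-o(1)}$ steps. To our knowledge, bounds of this order were previously known only for $K=1$.
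\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ecentralized} federated learning (DFL) trains a shared model through exchanges between neighbouring nodes, with no server. Sha, Zhou, Kong and Li \cite{sha} proposed to constrain the shared model to be sparse, which leads to SDFL and allows models to be sent by one-bit compressive sensing. Their algorithm, CEPS, also guards against stragglers: a node updates as soon as a prescribed number of neighbours have answered. Their convergence bound assumes a connectivity condition on the answering neighbours and contains a non-vanishing term caused by the sparse projection. It leaves open whether sparsity and straggler tolerance can be had together at little cost.

The two requirements conflict. Nodes that hear from different neighbours see different averages. In a convex problem, further averaging removes the difference. An average of sparse models is not sparse, however, so the nodes must also break ties between supports consistently.

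Demanding identical supports would turn this into consensus, which is well understood. Learning asks for less, since an error $\varepsilon$ lets the nodes disagree on about $\varepsilon s$ coordinates. The matching task in distributed computing is $K$-set agreement with $K\approx\varepsilon s$, and lower bounds for consensus do not apply to it. We show that this slack saves almost nothing as long as $K\le m^{o(1)}$.

\begin{table*}[t]
\centering\renewcommand\arraystretch{1.2}
\caption{Lower Bounds for $m$ Nodes and $q$ Faults under an Adaptive Adversary.}\label{tab}
\begin{tabular}{lllll}\hline
Ref. & Task & Model & Algorithms & Bound\\\hline
\cite{bg,hs,sz} & $K$-set agreement, $K\le q$ & Asynchronous & Deterministic & Impossible\\
\cite{bb} & Consensus & Synchronous crashes & Randomized & $\Omega(q/\sqrt{m\log m})$ rounds\\
\cite{aspnes} & Consensus & Asynchronous & Randomized & $\Omega(q^2/\log^2q)$ coin flips\\
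\cite{ac} & Consensus & Wait-free shared memory & Randomized & $\Omega(m^2)$ steps\\
Theorem \ref{th:sdfl} & SDFL, $\varepsilon\le1/400$, $\varepsilon s\le m^{o(1)}$ & Stragglers & Randomized & $q^2/m^{1+o(1)}$ rounds\\
Theorem \ref{th:set} & $K$-set agreement, $K\le m^{o(1)}$ & Stragglers & Randomized & $q^2/m^{1+o(1)}$ rounds\\
Theorem \ref{th:mem} & $K$-set agreement, $K\le m^{o(1)}$ & Wait-free, single-writer & Randomized & $m^{2-o(1)}$ steps\\\hline
\end{tabular}
\end{table*}

\subsection{Prior Arts}
\subsubsection{Stragglers in DFL}
The rule of proceeding after the first responses is used in \cite{sha} and again in \cite{pame}. Attiya and Schiller \cite{as} and El-Mhamdi et al.\ \cite{jungle} analysed decentralized gradient methods under rules of this kind. They keep the local models close by approximate agreement or averaging agreement in $\mathbb{R}^n$, neither of which preserves sparsity.

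\subsubsection{Set Agreement}
Chaudhuri \cite{chaudhuri} introduced $K$-set agreement. Topological arguments show that no deterministic asynchronous algorithm solves it when $K$ nodes may fail \cite{bg,hs,sz}. Randomized algorithms do exist. Censor-Hillel \cite{ch} gave shared-memory algorithms against an adaptive adversary, and Most\'efaoui, Moumen and Raynal \cite{mmr} treated message passing. We know of no matching lower bound for any $K\ge2$.

\subsubsection{Randomized Consensus}
Aspnes \cite{aspnes} showed that asynchronous consensus needs nearly $q^2$ coin flips, and Attiya and Censor \cite{ac} determined its step complexity. Bar-Joseph and Ben-Or \cite{bb} treated synchronous crashes. These proofs use the fact that hiding about $\sqrt N$ out of $N$ coins controls a game with few outcomes. They then look along a path of executions for a point where the outcome switches. For $K\ge2$, the path has to be replaced by a $K$-dimensional family. Efron \cite{efron} recently proved a nearly tight bound for synchronous Byzantine agreement, where the adversary can rewrite messages. Stragglers can only withhold them.

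\subsection{Our contribution}
Table \ref{tab} places our results beside earlier ones. All of them concern an adaptive adversary.
\begin{itemize}
\item \textit{A lower bound for SDFL.} For $\varepsilon\le1/400$ and $\varepsilon s\le m^{o(1)}$, every algorithm needs $q^2/m^{1+o(1)}$ rounds on some least-squares instance. If a constant fraction of the nodes may straggle and $s\le m^{o(1)}$, even constant accuracy costs $m^{1-o(1)}$ rounds.
\item \textit{Near optimality.} For $q\le m/5$, an algorithm assembled from classical parts matches this bound up to $m^{o(1)}$, for errors above the heterogeneity floor.
\item \textit{Randomized set agreement.} Allowing $m^{o(1)}$ different decisions saves at most a factor $m^{o(1)}$ over consensus. We prove this for the straggler model and for wait-free algorithms with single-writer registers.
\item \textit{A recursive argument.} We show that a $K$-dimensional family of product distributions on $j$ coordinates can be rounded so that only $\mathrm{poly}(K,\log m)\sqrt j$ coordinates remain random at each point. Applying this at several time scales lets the adversary release old stragglers.
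\end{itemize}

\subsection{Organization}
Section \ref{sec:pre} defines the problems and the straggler model. Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:th} states the theorems. Section \ref{sec:con} lists what remains open. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The set of nodes is $V=\{1,\ldots,m\}$ with $m\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $\|\w\|_0$ for the number of non-zero entries of $\w$. The vector $\w_S$ equals $\w$ on the index set $S$ and is zero elsewhere. Let $\Omega:=\{\w\in\mathbb{R}^n:\|\w\|_0\le s\}$, and let $\PO(\w)$ be a nearest point of $\Omega$ to $\w$.

\subsection{Sparse DFL}
Node $i$ holds a loss $f_i$. The goal of SDFL \cite{sha} is a common solution of
\begin{equation*}
f^*:=\min_{\w\in\Omega}f(\w),\qquad f:=\frac1m\sum_{i\in V}f_i .\tag{SDFL}
\end{equation*}
Each node outputs a model $\w_i\in\Omega$. With $\boldsymbol{\varpi}:=\frac1m\sum_i\w_i$, the error is the average excess loss plus the average disagreement,
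\begin{equation*}
\Err:=\frac1m\sum_{i\in V}\Big(f(\w_i)-f^*+\|\w_i-\boldsymbol{\varpi}\|^2\Big).
\end{equation*}

\subsection{Stragglers}
An algorithm runs for $T\ge1$ rounds. In each round, every node draws a fresh private \emph{coin} from a finite probability space of any size and sends a message to all nodes. Node $i$ then receives its own message and those of all nodes outside a set $M_i$ of at most $q$ \emph{stragglers}, where $1\le q<m$. The sets $M_i$ may vary with the node and the round. This is the round-by-round form of asynchronous message passing \cite{gafni}.

The \emph{view} of a node consists of its input, its coins and the messages it has received. Messages and outputs are arbitrary functions of the view. The model thus allows local updates, compression, neighbour sampling and privacy noise of finite precision. It also covers any graph on which a node may miss $q$ of its neighbours, since other messages can be ignored. Parameters shared in advance, such as the encoding matrices of CEPS, count as part of the algorithm, so the worst-case inputs may depend on them.

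\subsection{Set Agreement}
\begin{definition}
In $K$-set agreement, each node has an input in $\{0,1,\ldots,K\}$. A run succeeds if every output is the input of some node and there are at most $K$ distinct outputs. The case $K=1$ is consensus.
\end{definition}

\section{SDFL via Voting}\label{sec:alg}
\subsection{Algorithm Design}
In Algorithm \ref{alg:main}, each node first forms a sparse candidate. The nodes then agree on one candidate by fixing its index bit by bit. Each bit is settled by the vote-and-coin scheme of Ben-Or \cite{benor}. The parts are classical, and we include the algorithm to show that the lower bounds are nearly tight.

\begin{algorithm}[t]
\caption{Voting for SDFL, at node $i$.}\label{alg:main}
Broadcast the data vector $\ba_i$, and let $\hat\ba_i$ be the mean of the vectors received.\\
Take $(i,\PO(\hat\ba_i))$ as the candidate.\\
\For{each of the $\lceil\log_2m\rceil$ bits of an index}{
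Let the vote $v_i\in\{\pm1\}$ be this bit of the candidate's index.\\
\For{$\lceil1000\ln m\rceil$ phases}{
Broadcast the candidate and $v_i$.\\
Run Algorithm \ref{alg:coin}.\\
If more than $m/2$ received votes were equal, set $v_i$ to their value. Otherwise set $v_i$ to the result of Algorithm \ref{alg:coin}.}
Adopt a candidate with bit $v_i$ received in the first of these phases, if there is one.}
Output the model of the candidate.
\end{algorithm}

\subsection{Shared Coin}
Algorithm \ref{alg:coin} adapts the voting coins of \cite{ah,br}. A node draws a new sign only after its previous one has spread. A straggler therefore conceals at most one sign, and a sum of order $q^2$ signs outweighs all concealed ones with constant probability.

\begin{algorithm}[t]
\caption{Shared coin, at node $i$.}\label{alg:coin}
\For{$P:=\lceil48q^2/m\rceil$ rounds}{
Draw a uniform sign if this is the first round, or if more than $q$ messages received in the previous round contained the latest sign of node $i$.\\
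Broadcast all known signs, each tagged with its owner and round.}
Return $1$ if the known signs have a positive sum, and $-1$ otherwise.
\end{algorithm}

\section{Theoretical Analysis}\label{sec:th}
\subsection{Lower bounds}
We use the following assumptions.
\begin{assumption}\label{as:adv}
In each round, the sets $M_i$ are chosen by an adversary who knows the inputs and all coins drawn so far, including those of the current round.
\end{assumption}
\begin{assumption}\label{as:data}
We have $n\ge2s$ and $f_i(\w)=\frac12\|\w-\ba_i\|^2$, where $\|\ba_i\|\le1$ and $\|\ba_i-\ba_l\|\le\zeta$ for all $i,l\in V$ and a given $\zeta>0$.
\end{assumption}
For an integer $K\ge1$, define
\begin{equation*}
G:=200K^3\ln m,\qquad \Phi_K:=72\,G\,e^{2\sqrt{\ln m\ln G}} .
\end{equation*}
Then $\Phi_K=m^{o(1)}$ whenever $K\le m^{o(1)}$. The lower bounds hold when
\begin{equation}\label{eq:cond}
q^2\ge72\,m\,G^{\ell}\,T^{1+1/\ell}\quad\text{for some integer }\ell\ge1 .
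\end{equation}
Every $T\le q^2/(m\Phi_K)$ satisfies \eqref{eq:cond}. To see this, take $\ell=\lceil\sqrt{\ln m/\ln G}\,\rceil$ and use $T\le m$.

\begin{theorem}\label{th:sdfl}
Let Assumption \ref{as:adv} and \eqref{eq:cond} hold, with $q\le m/2$ and $K\le s$. For every $\zeta>0$ and every $T$-round algorithm, there are data satisfying Assumption \ref{as:data} and an adversary such that
$$\Pr\big[\Err\le K/(400s)\big]<1/m .$$
\end{theorem}
\begin{proof}See Appendices A--C.\end{proof}

\begin{theorem}\label{th:set}
Let Assumption \ref{as:adv} and \eqref{eq:cond} hold. For every $T$-round algorithm for $K$-set agreement, there are inputs and an adversary for which it succeeds with probability less than $1/m$.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

Both proofs build a $K$-dimensional family of successful runs in which nearby runs look the same to most nodes. A fixed-point theorem then gives a contradiction. To keep the runs successful, we must let nearby runs differ in about $\sqrt m$ coins per round, and the owners of these coins must be silenced. Silencing them for good would exhaust the budget after about $q/\sqrt m$ rounds.

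We therefore postpone the choice. Each round is represented by a distribution over a few alternatives, and only the average failure probability is controlled. Then $j$ consecutive rounds form a product distribution. By concentration of measure, it can be rounded so that nearby runs differ in only about $\sqrt j$ of these rounds. The nodes silenced for the other rounds are released. Repeating this on $\ell$ time scales yields \eqref{eq:cond}.

\subsection{Near optimality}
\begin{theorem}\label{th:alg}
Let Assumptions \ref{as:adv} and \ref{as:data} hold with $q\le m/5$. Algorithm \ref{alg:main} takes $O((1+q^2/m)\log^2m)$ rounds. With probability at least $1-1/m$, all nodes output the same initial candidate and $\Err\le2\zeta q/m$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

With the inputs as candidates, Algorithm \ref{alg:main} also solves $K$-set agreement. Hence Theorem \ref{th:set} is tight up to $m^{o(1)}$ for $K\le m^{o(1)}$ and $q\le m/5$. For SDFL, Theorems \ref{th:sdfl} and \ref{th:alg} give the following.

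\begin{corollary}\label{cor}
Let Assumptions \ref{as:adv} and \ref{as:data} hold with $q\le m/5$ and $2\zeta q/m\le\varepsilon\le1/400$. Let $T^*$ be the least number of rounds in which $\Err\le\varepsilon$ can be guaranteed with probability $2/3$. Then, with $K=\lceil400\varepsilon s\rceil$,
$$\frac{q^2}{m\,\Phi_K}<T^*=O\Big(\Big(1+\frac{q^2}{m}\Big)\log^2m\Big).$$
In particular, $T^*=(1+q^2/m)\,m^{\pm o(1)}$ if $\varepsilon s\le m^{o(1)}$.
\end{corollary}

This cost is due to the sparsity constraint. Suppose $\Omega$ is replaced by $\mathbb{R}^n$ and each node repeatedly averages the vectors it receives. From the first round on, all vectors lie within $\zeta q/m$ of the minimizer. The averaging weights of two nodes have total variation distance at most $q/(m-q)\le1/4$, so the diameter shrinks by a factor of $4$ per round. Hence $\Err\le\frac12(\zeta q/m)^2+\zeta^216^{-T}$.

\subsection{Shared memory}
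The argument extends to the model in which the deterministic impossibility of set agreement is usually stated. There, each of $m$ processes owns a register that only it can write. A step is a write, an atomic snapshot of all registers, or a decision, and may be preceded by a finite coin. An adversary who sees all past coins schedules the steps.

\begin{theorem}\label{th:mem}
Suppose a wait-free algorithm in this model never violates $K$-set agreement and takes at most $S$ steps in total, in expectation, for all inputs and adversaries. Then
$$S>\frac{m^2}{128(K+1)^2\Phi_K}-\frac m8 .$$
\end{theorem}
\begin{proof}See Appendix F.\end{proof}
For comparison, $O(m^2\log m)$ steps suffice for consensus \cite{br}.

\section{Conclusion}\label{sec:con}
Under adaptive stragglers, a sparsity constraint can raise the number of rounds from logarithmic in the accuracy to nearly linear in the number of nodes. Three limits of our results should be noted. First, \eqref{eq:cond} gives polynomial lower bounds when $K$ is a small power of $q^2/m$, but we have not determined the complexity there. Second, the proofs need the adaptivity in Assumption \ref{as:adv} and say nothing about stragglers that are independent of the run. Third, Theorem \ref{th:mem} does not cover multi-writer registers.

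\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand\thesubsection{\Alph{subsection}}

\subsection{Basic Facts}
Throughout, $X:=[-1,1]^K$. Besides Brouwer's fixed-point theorem, we use four standard facts.

\textbf{(F1) Concentration.} Let $y$ have $j$ independent coordinates, and let $d(y,A)$ be its Hamming distance to a set $A$. Then
$$\Pr[y\in A]\,\Pr[d(y,A)\ge\rho]\le e^{-\rho^2/j}.$$
This follows by applying McDiarmid's inequality \cite{mcd} to both tails of $d(y,A)$.

\textbf{(F2) Local lemma} \cite{alon}. Consider finitely many events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $D$ events, itself included. If $epD\le1$, then some outcome avoids all of them.

\textbf{(F3) Triangulations.} The cube $X$ has Freudenthal triangulations of arbitrarily small mesh, in which each vertex lies in at most $(K+1)!$ top simplices. Order the vertices linearly. A \emph{word} is a sequence $v_1\le\cdots\le v_j$ of vertices of one simplex. The $j$-fold edgewise subdivision \cite{eg} has one vertex $(v_1+\cdots+v_j)/j$ for each word, and so at most $(j+1)^K$ vertices in each top simplex. The words of any simplex of the subdivision all agree outside a set of at most $K$ positions. Indeed, a word is given by its $K$ breakpoints, and each breakpoint takes at most two consecutive values on such a simplex.

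\textbf{(F4) KKM lemma.} Let $C_0,\ldots,C_K$ be closed subsets of a $K$-simplex. If the face spanned by each vertex set $I$ is covered by $\bigcup_{v\in I}C_v$, then $\bigcap_vC_v\ne\emptyset$.

\subsection{Key Lemmas}
A \emph{field} on a finite set is a continuous map $x\mapsto\nu_x$ from $X$ to the probability distributions on that set. Its \emph{closed support} at $x$ is
$$S_x(\nu):=\big\{y:\ x\text{ lies in the closure of }\{x':\nu_{x'}(y)>0\}\big\}.$$
Products of fields are taken pointwise. Three properties are immediate.
\begin{itemize}
\item Every $x$ has an open neighbourhood $U_x$ such that $S_{x'}(\nu)\subseteq S_x(\nu)$ for all $x'\in U_x$.
\item $S_x(\nu\otimes\kappa)\subseteq S_x(\nu)\times S_x(\kappa)$.
\item If $\supp\kappa_x\subseteq\supp\pi_x$ for all $x$, then $S_x(\kappa)\subseteq S_x(\pi)$ for all $x$.
\end{itemize}
In every partition of unity below, the closed support of each function lies inside its open set. Put
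$$\eta:=m^{-3},\qquad\Gamma:=10\sqrt{K^3\ln m}.$$
The first lemma is a parametrized concentration statement, in the spirit of Gromov's waist inequality \cite{gromov}.

\begin{lemma}[Rounding]\label{lem:round}
Let $1\le j,K\le m$ and $0\le\theta\le1$. Let $\pi=\pi^1\otimes\cdots\otimes\pi^j$ be a product of fields, on a product set $Y$. Let $g:X\times Y\to[0,1]$ be continuous, with $\E_{y\sim\pi_x}g(x,y)\le\theta$ for all $x$. Then there is a field $\kappa$ on $Y$ such that, for every $x$,
\begin{itemize}
\item[(i)] each $y\in\supp\kappa_x$ has $\pi_x(y)>0$ and $g(x,y)\le\theta+\eta$;
\item[(ii)] the elements of $S_x(\kappa)$ all agree outside a set of at most $\Gamma\sqrt j$ coordinates.
\end{itemize}
\end{lemma}
\begin{proof}
Take a triangulation from (F3) and its $j$-fold subdivision. For a word $w=(v_1,\ldots,v_j)$, let $x_w$ be its vertex and let $P_w:=\pi^1_{v_1}\otimes\cdots\otimes\pi^j_{v_j}$. Let $A_w$ consist of those $y$ that satisfy $\pi_x(y)>0$ and $g(x,y)\le\theta+\eta$ for all $x$ in the open star of $x_w$.

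We claim that $P_w(A_w)\ge\eta/4$ for all $w$ if the mesh is small enough. By Markov's inequality, the set $\{y:g(x_w,y)\le\theta+\eta/2\}$ has $\pi_{x_w}$-measure at least $\eta/3$. Removing the points with $\pi_{x_w}(y)\le\eta/(24|Y|)$ costs at most $\eta/24$. By uniform continuity, for a small mesh the remaining points lie in $A_w$, and $P_w$ is within $\eta/24$ of $\pi_{x_w}$ in total variation. This proves the claim.

Draw $z^v\sim\pi_v$ independently for the vertices $v$ of the original triangulation. For each word, put $b^w:=(z^{v_1}_1,\ldots,z^{v_j}_j)$, which has law $P_w$. Let $\rho:=4\sqrt{jK\ln m}$. By (F1),
$$\Pr[d(b^w,A_w)\ge\rho]\le4m^{3-16K}.$$
This event depends on at most $K+1$ of the $z^v$, and each $z^v$ affects at most $(K+1)!\,(j+1)^K$ words. So (F2) applies with $D=(m+1)^{2K+1}\le m^{6K}$. We fix the $z^v$ so that $d(b^w,A_w)<\rho$ for all $w$, and choose $y^w\in A_w$ within distance $\rho$ of $b^w$.

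Let $(\psi_w)$ be a partition of unity subordinate to the open stars, and let $\kappa_x:=\sum_w\psi_w(x)\delta_{y^w}$. Then (i) holds by the definition of $A_w$. The elements of $S_x(\kappa)$ are among the $y^w$ for the words $w$ of a single simplex of the subdivision. The corresponding $b^w$ agree outside $K$ coordinates. Hence these $y^w$ agree outside $K+(K+1)\rho\le\Gamma\sqrt j$ coordinates.
\end{proof}

Now fix a $T$-round algorithm, a criterion for a run to succeed, and a field $\alpha$ on a finite set of inputs. Assume the following.
\begin{itemize}
\item[(H)] If all inputs lie in $\supp\alpha_x$ for one $x$, the algorithm succeeds with probability at least $1/m$ against every adversary.
\end{itemize}

A \emph{history} is an array with one row per node. Column $0$ holds the inputs. Column $2r-1$ holds the coins of round $r$. Column $2r$, called a \emph{delivery column}, holds the sets $M_i$ of round $r$. A node hears itself whether or not $i\in M_i$. A history may stop after any column.

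The \emph{risk} $p(h)$ of a history $h$ is the largest failure probability that an adversary can achieve when continuing from $h$. For a complete history it is $0$ or $1$. For the empty history we set $p:=1-1/m$. Before a coin column, $p(h)$ is the average of $p(h,y)$ over the column $y$. Before a delivery column, it is the maximum.

A set of histories of equal length is \emph{coherent} if the following holds for every row $l$ and every delivery column $c$. If two members differ in row $l$ before column $c$, then $l$ belongs to every entry of column $c$ in every member. Subsets of coherent sets are coherent.

A field $\nu$ on histories of a given length is \emph{admissible} if, for every $x$, the set $S_x(\nu)$ is coherent and all inputs occurring in $\supp\nu_x$ lie in $\supp\alpha_x$. For a field on arrays, $\wid(\nu)$ is the maximum over $x$ of the number of rows in which the members of $S_x(\nu)$ do not all agree. Thus $\wid(\nu\otimes\kappa)\le\wid(\nu)+\wid(\kappa)$.

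\begin{lemma}\label{lem:step}
(a) If two members of a coherent set agree in row $i$, then node $i$ has the same view in both.

(b) Let $\nu$ be an admissible field on incomplete histories with $\wid(\nu)\le q$. There is a field $\pi$ on the next column, which is a product over the $m$ rows, such that $\nu\otimes\pi$ is admissible and $\E_{\nu_x\otimes\pi_x}p\le\E_{\nu_x}p$ for all $x$.
\end{lemma}
\begin{proof}
(a) Use induction on the number of columns. Only delivery columns need an argument. If $i$ hears a node $l\ne i$, then by coherence the two histories agree in row $l$ before that column. So $l$ has the same view in both and sends the same message.

(b) For column $0$, take $\pi=\alpha^{\otimes m}$ and use (H). For a coin column, take the law of the coins.

For a delivery column, let $M(x)$ be the set of rows in which the members of $S_x(\nu)$ do not all agree. Then $|M(x)|\le q$, and $M(x)\supseteq M(x')$ for $x'\in U_x$. Cover $X$ by finitely many sets $U_{x_k}$ and take a subordinate partition of unity $(\psi_k)$. Put $\lambda_x:=\sum_k\psi_k(x)\delta_{M(x_k)}$ and $\pi:=\lambda^{\otimes m}$. Every element of $S_x(\lambda)$ contains $M(x)$, so $\nu\otimes\pi$ is admissible. No delivery column increases the risk.
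\end{proof}

Fix an integer $j$ with $2\le j\le m$, assume $K\le m$, and define
$$W_k:=\Gamma\sqrt m\,(\Gamma\sqrt j)^k,\qquad B_k:=j(W_0+\cdots+W_{k-1}),$$
with $B_0:=0$.

\begin{lemma}[Recursion]\label{lem:rec}
Let $k\ge0$, and let $\nu$ be admissible with $\E_{\nu_x}p\le\theta$ for all $x$. Suppose that
$$\wid(\nu)+B_k\le q,\qquad\theta+2j^k\eta\le1 .$$
For any block of at most $j^k$ columns that directly follows $\nu$, there is a field $\kappa$ on that block such that
\begin{itemize}
\item[(i)] $\nu\otimes\kappa$ is admissible;
\item[(ii)] $\wid(\kappa)\le W_k$, and also $\wid(\kappa)\le B_k$ if $k\ge1$;
\item[(iii)] $\E_{h\sim\nu_x}p(h,y)\le\theta+(2j^k-1)\eta$ for all $x$ and all $y\in\supp\kappa_x$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $g(x,y):=\E_{h\sim\nu_x}p(h,y)$, which is continuous in $x$. For $k=0$, apply Lemma \ref{lem:round} to $g$ and the field of Lemma \ref{lem:step}(b), with the $m$ rows as coordinates.

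For $k\ge1$, split the block into $j'\le j$ consecutive parts of at most $j^{k-1}$ columns each. We build fields $\kappa^1,\ldots,\kappa^{j'}$ on these parts in turn. To obtain $\kappa^t$, apply the induction hypothesis to $\nu\otimes\kappa^1\otimes\cdots\otimes\kappa^{t-1}$. This field is admissible. Its width is at most $\wid(\nu)+(t-1)W_{k-1}\le q-B_{k-1}$. Its average risk is at most $\theta+(t-1)(2j^{k-1}-1)\eta$. So the hypotheses hold at every step.

Let $\pi:=\kappa^1\otimes\cdots\otimes\kappa^{j'}$. Then $\nu\otimes\pi$ is admissible and
$$\E_{y\sim\pi_x}g(x,y)\le\theta+(2j^k-j)\eta .$$
Apply Lemma \ref{lem:round} to $g$ and $\pi$, now with the $j'$ parts as coordinates, and call the result $\kappa$. Supports only shrink, which gives (i). Since $j\ge2$, we get (iii). The members of $S_x(\kappa)$ differ in at most $\min\{\Gamma\sqrt j,\,j\}$ parts. Within part $t$ they lie in $S_x(\kappa^t)$, so they differ there in at most $W_{k-1}$ rows. This gives (ii).
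\end{proof}

\begin{lemma}\label{lem:family}
Assume (H) and \eqref{eq:cond}. There is a field $\nu$ on complete histories such that, for every $x$,
\begin{itemize}
\item[(i)] every history in $\supp\nu_x$ succeeds and has its inputs in $\supp\alpha_x$;
\item[(ii)] at least $m-q$ nodes have the same view in all histories of $\supp\nu_x$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $j:=\lceil(3T)^{1/\ell}\rceil$. Then $j\ge2$, $j^\ell\ge2T+1$ and $j^{\ell+1}\le9\cdot2^{\ell+1}T^{1+1/\ell}$. Since $\Gamma\sqrt j\ge2$, we have $B_\ell\le2jW_{\ell-1}$. With $G=2\Gamma^2$, this gives
$$B_\ell^2\le4m\,\Gamma^{2\ell}j^{\ell+1}\le72\,m\,G^\ell T^{1+1/\ell}\le q^2 .$$
Since $q<m$, these inequalities also give $K\le m$ and $2j^\ell\le m$. Hence $2j^\ell\eta<1/m$.

Apply Lemma \ref{lem:rec} with $k=\ell$ and $\theta=1-1/m$ to the empty history and the block of all $2T+1$ columns. Every history in the support of the resulting field is complete and has risk less than $1$, so it succeeds. The width is at most $B_\ell\le q$, so (ii) follows from Lemma \ref{lem:step}(a).
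\end{proof}

\subsection{Proof of Theorem \ref{th:sdfl}}
Let $\varepsilon:=K/(400s)$, $\gamma^2:=1/(6s)$ and $\varrho:=\min\{\zeta/2,1/(400s)\}$. For $x\in X$, set $x_l:=0$ for $l>K$ and define
$$\ba(x)_l:=\gamma\sqrt{2+x_l}\quad(l\le2s),\qquad\ba(x)_l:=0\quad(l>2s).$$
Then $\|\ba(x)\|\le1$. A partition of unity gives a field $\alpha$ on finitely many vectors of this form, with $\supp\alpha_x$ within distance $\varrho$ of $\ba(x)$. Data taken from one set $\supp\alpha_x$ satisfy Assumption \ref{as:data}.

Call a run successful if $\Err\le\varepsilon$. If the theorem fails, then (H) holds, and Lemma \ref{lem:family} gives a field $\nu$.

\emph{Part 1: one run.} Fix $x$ and $h\in\supp\nu_x$, and let $\bar\ba$ be the mean of the data in $h$. Then $\|\bar\ba-\ba(x)\|\le\varrho$, and $\bar a_l\ge\gamma$ for $l\le2s$. Let $I_i$ be the support of the output $\w_i$, and let $\bchi_i\in\{0,1\}^K$ be the indicator of $I_i\cap\{1,\ldots,K\}$. We have
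\begin{equation}\label{eq:excess}
f(\w_i)-f^*=\tfrac12\|\w_i-\bar\ba_{I_i}\|^2+\tfrac12\Big(\max_{|I|\le s}\|\bar\ba_I\|^2-\|\bar\ba_{I_i}\|^2\Big),
\end{equation}
and both terms are non-negative.

A uniformly random $s$-subset $I$ of $\{1,\ldots,2s\}$ has $\E\|\ba(x)_I\|^2=\gamma^2(2s+\frac12\langle\mathbf 1,x\rangle)$. Also, $\|\ba(x)_{I_i}\|^2\le\gamma^2(2s+\langle\bchi_i,x\rangle)$. Replacing $\ba(x)$ by $\bar\ba$ changes each squared norm by at most $2\varrho$. Therefore
\begin{equation}\label{eq:lin}
f(\w_i)-f^*\ge\tfrac12\gamma^2\big\langle\tfrac12\mathbf 1-\bchi_i,\,x\big\rangle-2\varrho .
\end{equation}

Let $\bar\bchi^h$ be the mean of the $\bchi_i$. We have $\gamma\|\bchi_i-\bchi_{i'}\|\le\|\bar\ba_{I_i}-\bar\ba_{I_{i'}}\|$, and a variance is half the mean squared pairwise distance. Using \eqref{eq:excess}, we obtain
\begin{align}
&\frac{\gamma^2}m\sum_i\|\bchi_i-\bar\bchi^h\|^2\le\frac1m\sum_i\|\bar\ba_{I_i}-\boldsymbol{\varpi}\|^2\nonumber\\
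&\quad\le\frac2m\sum_i\Big(\|\bar\ba_{I_i}-\w_i\|^2+\|\w_i-\boldsymbol{\varpi}\|^2\Big)\le4\varepsilon .\label{eq:var}
\end{align}

\emph{Part 2: all runs at one point.} At least $m-q\ge m/2$ nodes have the same output in all histories of $\supp\nu_x$. Let $\bchi^\circ$ be the mean of $\bchi_i$ over these nodes, which does not depend on $h$. By \eqref{eq:var} and Jensen's inequality, $\|\bchi^\circ-\bar\bchi^h\|^2\le8\varepsilon/\gamma^2$. Hence $\frac1m\sum_i\|\bchi_i-\bchi^\circ\|^2\le12\varepsilon/\gamma^2$ for every such $h$.

Define $\mathbf z(x):=\E_{h\sim\nu_x}\bar\bchi^h$, which is continuous in $x$. For $h\sim\nu_x$ and a uniform node $i$, the binary vector $\bchi_i$ has mean $\mathbf z(x)$. Its total variance therefore satisfies
\begin{equation}\label{eq:mix}
\sum_{l\le K}z_l(x)\big(1-z_l(x)\big)\le12\varepsilon/\gamma^2 .
\end{equation}

\emph{Part 3: a fixed point.} By Brouwer's theorem, some $x$ equals the projection of $x-(\mathbf z(x)-\frac12\mathbf 1)$ onto $X$. With $\mathbf z=\mathbf z(x)$, this $x$ minimizes $\langle\mathbf z-\frac12\mathbf 1,\cdot\rangle$ over $X$. So $\langle\frac12\mathbf 1-\mathbf z,x\rangle=\sum_l|z_l-\frac12|$. Averaging \eqref{eq:lin} over $i$ and $h$ gives
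$$\tfrac12\sum_{l\le K}\big|z_l-\tfrac12\big|\le(\varepsilon+2\varrho)/\gamma^2 .$$
Every $z\in[0,1]$ satisfies $z(1-z)+\frac12|z-\frac12|\ge\frac14$. Adding \eqref{eq:mix}, we get
$$\frac K4\le\frac{13\varepsilon+2\varrho}{\gamma^2}\le6s\cdot\frac{15K}{400s}<\frac K4,$$
a contradiction.\hfill$\square$

\subsection{Proof of Theorem \ref{th:set}}
Identify $X$ with a $K$-simplex by a homeomorphism. Let $\alpha_x$ be the vector of barycentric coordinates of $x$, viewed as a distribution on $\{0,\ldots,K\}$. If the theorem fails, then (H) holds, and Lemma \ref{lem:family} gives a field $\nu$.

Let $C_v$ be the set of points $x$ for which some fixed node outputs $v$ in all histories of $\supp\nu_x$. If $x_k\to x$, then $\supp\nu_x\subseteq\supp\nu_{x_k}$ for large $k$, so $C_v$ is closed. By Lemma \ref{lem:family}(ii), the sets $C_v$ cover $X$. If $x\in C_v$, then $v$ is an input of a history in $\supp\nu_x$, so $\alpha_x(v)>0$. Thus (F4) gives a point in all the $C_v$. Every history in the support at that point has $K+1$ distinct outputs, contrary to Lemma \ref{lem:family}(i).\hfill$\square$

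\subsection{Proof of Theorem \ref{th:alg}}
The number of rounds is $1+\lceil\log_2m\rceil\lceil1000\ln m\rceil(1+P)$.

\emph{Part 1: the coin.} We show that, for each $b\in\{\pm1\}$, all nodes obtain $b$ from Algorithm \ref{alg:coin} with probability at least $1/432$.

A sign that is not the latest of its owner was contained in more than $q$ messages of some round, so every node has received it. At the end, a node also knows the latest signs of all nodes heard in the last round. Each node therefore misses at most $q$ signs.

In any round, at most $mq/(m-2q)\le m/3$ nodes are heard by $2q$ or fewer nodes. A node heard by more than $2q$ nodes in round $r$ hears more than $q$ of them in round $r+1$. It therefore draws a sign in round $r+1$ or $r+2$. All nodes draw in round $1$. Hence the total number of signs lies between $N$ and $3N$, where $N:=\lceil mP/3\rceil\ge16q^2$.

List the signs in the order drawn, and extend them to an infinite sequence of independent uniform signs. It suffices that their partial sums $Z_k$ satisfy $bZ_k>q$ for all $N\le k\le3N$. By the Paley--Zygmund inequality and symmetry, $bZ_N\ge\sqrt{N/2}$ with probability at least $1/24$.

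Let $a:=\lceil\sqrt N/4\rceil$. By the reflection principle, the event that $b(Z_k-Z_N)>-a$ for all $N\le k\le3N$ has probability $\Pr[-a<Z_{2N}\le a]$. This interval contains the $a$ most likely values of $Z_{2N}$. By Chebyshev's inequality, some $13a$ values carry mass at least $3/4$. So the event has probability at least $1/18$, independently of $Z_N$. On both events, $bZ_k>\sqrt{N/2}-\sqrt N/4>q$.

\emph{Part 2: agreement.} In each phase at most one value has more than $m/2$ votes, and it is fixed before the coin starts. So all votes become equal with probability at least $1/432$. They then stay equal, since $m-q>m/2$. With probability at least $1-1/m$, this happens for every bit.

Let $b$ be the final vote for some bit. If at most $q$ nodes had started with $b$, every node would have received at least $m-2q>m/2$ votes for $-b$, and the final vote would be $-b$. So every node received a candidate with bit $b$ in the first phase. By induction, all candidates share the bits fixed so far. In the end, all nodes output the same $\w=\PO(\hat\ba_i)$.

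\emph{Part 3: accuracy.} Let $\bar\ba$ be the mean of the data and $\w^*:=\PO(\bar\ba)$. We have $\|\hat\ba_i-\bar\ba\|\le\zeta q/m$ and $\|\w-\hat\ba_i\|\le\|\w^*-\hat\ba_i\|$. Hence $\Err=f(\w)-f(\w^*)\le\langle\hat\ba_i-\bar\ba,\w-\w^*\rangle\le2\zeta q/m$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:mem}}
\emph{Part 1: rounds.} Let each process run in cycles, each consisting of a coin, a write and a snapshot. A cycle carries out one step of the algorithm; an unneeded write repeats the old content, and an unneeded snapshot is ignored. A process that has decided runs idle cycles.

Input and coin columns are as before. The entry of row $i$ in delivery column $2r$ is now a vector $\tau_{i,r}\in\{0,\ldots,r\}^m$. We require that the vectors of one round form a chain in the componentwise order, that they dominate all vectors of earlier rounds, and that each has at least $3m/4$ components equal to $r$. Arrays that violate these rules are given risk $1$.

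A cycle that starts in round $t$ uses the coin of that round, and its write has \emph{stamp} $t$. Other coins are discarded. In round $r$, the vectors are processed in increasing order. At $\tau_{i,r}$, every process $l$ with a pending write of stamp at most $\tau_{i,r}(l)$ performs it. If the write of $i$ has been performed, $i$ then takes its snapshot and starts a new cycle in round $r+1$.

Every adversary in this game is an adversary in shared memory. The snapshot of $i$ shows the last write of each $l$ with stamp at most $\tau_{i,r}(l)$. The smallest vector of a round shows that at least $3m/4$ processes complete a cycle in that round.

Let $T:=\lceil8S/m\rceil$, and call a run successful if more than $m/2$ processes have decided after $T$ rounds. An unsuccessful run contains at least $mT/4$ steps of the algorithm. By Markov's inequality, (H) holds.

\emph{Part 2: the analogue of Lemma \ref{lem:step}.} Call a set of histories coherent if, whenever some member has $\tau_{i,r}(l)=t\ge1$, all members agree in row $l$ through column $2t-1$. Subsets of coherent sets are coherent, and part (a) follows by the same induction as before. We prove part (b) with the real number $q:=m/(4K+4)$. Only the delivery column of a round $r$ is new.

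Let $u_l(x)$ be the largest $t\le r$ such that the members of $S_x(\nu)$ agree in row $l$ through column $2t-1$, or $0$ if there is none. The vector $u(x)$ has at most $q$ components below $r$. For $x'\in U_x$ we have $u(x)\le u(x')$, and by coherence $u(x)$ dominates all vectors occurring in $S_{x'}(\nu)$.

Since $X$ has dimension $K$, the cover by the $U_x$ has a finite open refinement in which each point lies in at most $K+1$ sets. Take a subordinate partition of unity $(\psi_k)$, with $\psi_k$ supported in $U_{x_k}$. Let $\lambda_x$ be the law of
$$\Big\lfloor\sum_k\psi_k(x)\,u(x_k)+\xi\mathbf 1\Big\rfloor,\qquad\xi\text{ uniform on }[0,1).$$
This is a field, and each $\supp\lambda_x$ is a chain. Every vector in $S_x(\lambda)$ lies between the componentwise minimum and maximum of at most $K+1$ vectors $u(x_k)$ with $x\in U_{x_k}$. It is therefore at most $u(x)$, dominates the earlier vectors, and has at most $(K+1)q=m/4$ components below $r$. So $\pi:=\lambda^{\otimes m}$ has the required properties.

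\emph{Part 3: conclusion.} Lemmas \ref{lem:rec} and \ref{lem:family} use the model only through Lemma \ref{lem:step} and the fact that subsets of coherent sets are coherent. So they hold here. Suppose $T\le q^2/(m\Phi_K)$. At each $x$, at least $m-q>m/2$ processes have the same view in all histories of the support, and one of them has decided. The argument of Appendix D then gives a run with $K+1$ distinct decisions, which is impossible. Hence $8S/m+1>q^2/(m\Phi_K)$, which is the claim.\hfill$\square$

\end{document}
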